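# A short convergence proof for a global solution method in linear-quadratic inverse optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider inverse optimal control problems with finitely many parameters in a polytope, a convex and continuously differentiable upper level objective, and a linear-quadratic lower level problem with convex control constraints. Dempe, Harder, Mehlitz, and Wachsmuth solve such problems by piecewise affine upper approximation of the lower level value function. They show that their algorithm either terminates at a global minimizer or converges to one along a subsequence, provided the polytope lies in the interior of the convex hull of the initial nodes. We give a short proof of this theorem. Viewing the lower level problem as a metric projection, we bound the lower level error of an iterate explicitly in terms of the distance from its parameter to the earlier nodes. Strong convergence follows at once. The same viewpoint shortens the proof of their second result: under box constraints in $L^2(\Omega)$, local minimizers are weakly stationary, and they are Clarke-stationary if the control-to-observation operator is compact.

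**Keywords** Bilevel optimal control · Global optimization · Metric projection · Optimality conditions

**Mathematics Subject Classification** 49K20 · 49M20 · 49N45 · 90C26

## 1 Introduction

This paper is concerned with recovering the desired state and the desired control of a linear-quadratic optimal control problem when both depend linearly on finitely many unknown parameters. The parameters are judged by a second objective functional, so the task is a bilevel program, and it is nonconvex in general.

Dempe, Harder, Mehlitz, and Wachsmuth [3] treat this problem through the optimal value reformulation, which goes back to [11]. Building on [2], they replace the value function by a convex, piecewise affine interpolant and add one interpolation node per iteration. Their main result, [3, Theorem 6.1], states that this method finds global minimizers. The approach is taken up again in [4], and a variant based on subdivision into simplices is analyzed in [6]. A method aiming at stationary points of a relaxed problem is given in [8].

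The convergence proof in [3] rests on a Lipschitz estimate which is uniform over all interpolants. It then bounds the iterates, extracts a weak limit, and shows its feasibility using weak lower semicontinuity and the continuity of the value function. Finally, it recovers strong convergence from the convergence of norms. We are not aware of a simpler proof in the literature.

Here, these steps are replaced by one inequality. If $\psi(x)$ is the optimal control for the parameter $x$ and $X_k$ is the current set of nodes, then every feasible point $(x,y,u)$ of the $k$-th subproblem satisfies

$$\|u-\psi(x)\|_{\mathcal U}^2\le c\,\operatorname{dist}(x,X_k)$$

with an explicit constant $c$, see Lemma 5.2. To obtain it, we insert the single control $\psi(x)$ into the lower level problems of *all* nodes and expand a square. The value function cancels, and only a weighted variance of the nodes remains. Hence, the convergence argument needs no continuity property of the value function or its interpolants, and no weak limit. We obtain the full statement of [3, Theorem 6.1] under the original assumptions, see Theorem 5.1.

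Several ingredients are known. The weighted variance is a classical measure of the error of linear interpolation, see [13,16], and interpolation errors on simplices are also central to [6]. Quadratic growth at the lower level is used for a different relaxation in [3, Lemma 5.4, Theorem 5.1] and [17, Theorem 8]. Prolonging a segment beyond an interior point and comparing an iterate with its predecessor are devices from [3, Sect. 6.1]. Our contribution is their combination into the above estimate.

The second result of [3], Theorem 5.2 there, is a necessary optimality condition for box-constrained controls in $L^2(\Omega)$. It is derived from the multipliers of relaxed problems, an approach also followed in [9]. Mordukhovich-stationarity for a related model is studied in [7]. We reprove the result of [3] by minimizing a differentiable function over the parameter polytope, so that no constraint qualification or multiplier rule is needed, see Theorem 6.1. The smoothing used for this purpose perturbs the lower level problem by the upper level gradient. This idea is known in machine learning, see [5,12,15].

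Section 2 states the problem, and Sect. 3 lists the textbook facts we use. In Sect. 4, the lower level problem is written as a projection. The convergence theorem is proved in Sect. 5. Section 6, which is independent of Sect. 5, treats stationarity, and Sect. 7 concludes. No result of [3] is used in any proof.

## 2 Problem statement

For $x\in\mathbb R^n$, the lower level problem is

$$
\begin{aligned}
f(x,y,u):=\tfrac12\|Cy-Px\|_{\mathcal M}^2+\tfrac\sigma2\|u-Qx\|_{\mathcal U}^2&\to\min_{y,u}\\
Ay=Bu,\quad u&\in U_{\rm ad}.
\end{aligned}\tag{OC$(x)$}
$$

We write $\Psi(x)$ for its solution set and $\varphi(x)$ for its optimal value. The inverse problem is

$$
F(x,y,u)\to\min_{x,y,u},\qquad x\in S,\quad (y,u)\in\Psi(x).\tag{IOC}
$$

The following hypotheses are those of [3]. They are in force throughout.

**Assumption 2.1**

1. The spaces $\mathcal Y$, $\mathcal M$, $\mathcal U$ are real Hilbert spaces, and $\sigma>0$.
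2. The operators $A\colon\mathcal Y\to\mathcal Y^*$, $B\colon\mathcal U\to\mathcal Y^*$, $C\colon\mathcal Y\to\mathcal M$, $P\colon\mathbb R^n\to\mathcal M$, $Q\colon\mathbb R^n\to\mathcal U$ are linear and bounded, and $A$ is an isomorphism.
3. The sets $S\subset\mathbb R^n$ and $U_{\rm ad}\subset\mathcal U$ are nonempty, $S$ is a compact polyhedron, and $U_{\rm ad}$ is closed and convex.
4. The function $F\colon\mathbb R^n\times\mathcal Y\times\mathcal U\to\mathbb R$ is convex and continuously Fréchet differentiable.

## 3 Notation and preliminaries

### 3.1 Notation

The Euclidean norm is $|\cdot|$, and $\operatorname{dist}$ is the associated distance to a set. We put $\Delta^m:=\{\alpha\in\mathbb R^m\mid\alpha\ge0,\ \sum_i\alpha_i=1\}$. The normal cone to a convex set $Z$ at $z\in Z$ is $\mathcal N_Z(z)$. All Hilbert spaces except $\mathcal Y$ are identified with their duals, and a star on an operator denotes its adjoint.

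### 3.2 Preliminary results

Let $K$ be a nonempty, closed, convex subset of a Hilbert space $\mathcal H$. Every $b\in\mathcal H$ has a unique nearest point $\Pi(b)$ in $K$, the map $\Pi$ is Lipschitz continuous with modulus $1$, and

$$\langle b-\Pi(b),v-\Pi(b)\rangle\le0\qquad\forall v\in K,\tag{1}$$

see [1, Theorem 5.2, Proposition 5.3]. Expanding the square shows that (1) is the same as

$$\|v-\Pi(b)\|^2\le\|v-b\|^2-\|\Pi(b)-b\|^2\qquad\forall v\in K.\tag{2}$$

Two further facts are needed only to see that the subproblems of the algorithm have solutions.

- **(F1)** A continuous convex function attains its minimum on each nonempty, bounded, closed, convex subset of a Hilbert space, see [1, Corollary 3.23].
- **(F2)** For $x^1,\dots,x^m\in\mathbb R^n$ and $\beta\in\mathbb R^m$, the function $x\mapsto\min\{\alpha\cdot\beta\mid\alpha\in\Delta^m,\ \sum_i\alpha_ix^i=x\}$ is a maximum of finitely many affine functions on $\operatorname{conv}\{x^1,\dots,x^m\}$, see [14, Corollary 19.1.2].

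## 4 The lower level problem as a projection

Let $T:=A^{-1}B$, so that the state equation reads $y=Tu$. We equip $\mathcal H:=\mathcal M\times\mathcal U$ with the Hilbert norm given by $\|(m,u)\|^2:=\|m\|_{\mathcal M}^2+\sigma\|u\|_{\mathcal U}^2$ and set

$$Eu:=(CTu,u),\qquad Rx:=(Px,Qx),\qquad K:=E(U_{\rm ad}).$$

As the graph of $CT$ over $U_{\rm ad}$, the set $K$ is nonempty, closed, and convex. Let $\Pi$ be the projection onto $K$, and let $\pi(b)\in U_{\rm ad}$ be the second component of $\Pi(b)$. Then $\Pi(b)=E\pi(b)$, and the maps $\pi$ and

$$\psi(x):=\pi(Rx)$$

are Lipschitz continuous.

**Lemma 4.1** *For each $x\in\mathbb R^n$, we have $\Psi(x)=\{(T\psi(x),\psi(x))\}$ and $2\varphi(x)=\min_{v\in K}\|v-Rx\|^2$. Moreover,*

$$\sigma\|u-\psi(x)\|_{\mathcal U}^2\le2\bigl(f(x,Tu,u)-\varphi(x)\bigr)\qquad\forall u\in U_{\rm ad}.\tag{3}$$

*Proof* The first two claims follow from $2f(x,Tu,u)=\|Eu-Rx\|^2$. The last one follows from (2) with $v=Eu$ and $b=Rx$. □

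**Lemma 4.2** *If $x=\sum_{i=1}^m\alpha_ix^i$ with $x^i\in\mathbb R^n$ and $\alpha\in\Delta^m$, then*

$$0\le\sum_i\alpha_i\varphi(x^i)-\varphi(x)\le\tfrac12\sum_i\alpha_i\|R(x^i-x)\|^2.\tag{4}$$

*Proof* Let $v^i:=\Pi(Rx^i)$. Since $\sum_i\alpha_iv^i\in K$, we have

$$2\varphi(x)\le\Bigl\|\sum_i\alpha_i(v^i-Rx^i)\Bigr\|^2\le2\sum_i\alpha_i\varphi(x^i).$$

For the upper bound, we use the same point $v:=\Pi(Rx)\in K$ for every $i$:

$$2\sum_i\alpha_i\varphi(x^i)\le\sum_i\alpha_i\|v-Rx^i\|^2=\|v-Rx\|^2+\sum_i\alpha_i\|R(x^i-x)\|^2.$$

The mixed terms cancel because $\sum_i\alpha_i(x^i-x)=0$. As $\|v-Rx\|^2=2\varphi(x)$, the claim follows. □

## 5 Computing globally optimal solutions

### 5.1 The algorithm

For $X=\{x^1,\dots,x^m\}\subset\mathbb R^n$ and $x\in\operatorname{conv}X$, define

$$\xi_X(x):=\min\Bigl\{\sum_i\alpha_i\varphi(x^i)\Bigm|\alpha\in\Delta^m,\ \sum_i\alpha_ix^i=x\Bigr\}.$$

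The method of [3] reads as follows.

**Algorithm 1**

- **S1** Choose a finite set $X_1\subset\mathbb R^n$ with $S\subset\operatorname{int}\operatorname{conv}X_1$. Put $k:=1$.
- **S2** Find a global minimizer $(\bar x_k,\bar y_k,\bar u_k)$ of

$$
\begin{gathered}
F(x,y,u)\to\min_{x,y,u}\\
x\in S,\quad Ay=Bu,\quad u\in U_{\rm ad},\quad f(x,y,u)\le\xi_{X_k}(x).
\end{gathered}\tag{P$_k$}
$$

- **S3** Stop if $f(\bar x_k,\bar y_k,\bar u_k)=\varphi(\bar x_k)$. Otherwise, put $X_{k+1}:=X_k\cup\{\bar x_k\}$, increase $k$ by one, and return to **S2**.

We first check that **S2** can always be carried out, cf. [3, Remark 6.1].

**Lemma 5.1** *Each feasible point of* (IOC) *is feasible for* (P$_k$)*, and* (P$_k$) *has a global minimizer.*

*Proof* The left inequality in (4) gives $\varphi\le\xi_{X_k}$ on $S$. This proves the first claim and shows that (P$_k$) has feasible points. Its feasible set is bounded, since $x\in S$, $\frac\sigma2\|u-Qx\|_{\mathcal U}^2\le\max_{X_k}\varphi$, and $y=Tu$. By (F2), this set is a finite union of closed convex sets, obtained by replacing $\xi_{X_k}$ with each of its affine pieces. Now apply (F1) to the nonempty ones. □

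### 5.2 Convergence

Let $D$ be the diameter of $\operatorname{conv}X_1$. This set contains $S$ and all $X_k$. By **S1** and the compactness of $S$, there is $r\in(0,D]$ such that $\operatorname{conv}X_1$ contains the closed ball of radius $r$ around each point of $S$. We set

$$c:=\frac{\|R\|^2D^2}{\sigma r}.$$

**Lemma 5.2** *Every feasible point $(x,y,u)$ of* (P$_k$) *satisfies*

$$\|u-\psi(x)\|_{\mathcal U}^2\le c\,\operatorname{dist}(x,X_k).\tag{5}$$

*Proof* Write $X_k=\{x^1,\dots,x^m\}$. Whenever $x=\sum_i\alpha_ix^i$ with $\alpha\in\Delta^m$, feasibility gives $f(x,y,u)\le\sum_i\alpha_i\varphi(x^i)$. Hence, (3) and (4) yield

$$\sigma\|u-\psi(x)\|_{\mathcal U}^2\le\|R\|^2\sum_i\alpha_i|x^i-x|^2.\tag{6}$$

It remains to choose $\alpha$. Let $x^j$ be a node nearest to $x$, and put $\delta:=|x-x^j|$. If $\delta=0$, take $\alpha_j=1$. Otherwise, the point $z:=x+\frac r\delta(x-x^j)$ lies in $\operatorname{conv}X_1$, and

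$$x=\frac r{r+\delta}\,x^j+\frac\delta{r+\delta}\,z.$$

Writing $z$ as a convex combination of the points of $X_1\subset X_k$, we obtain weights $\alpha$ with

$$\sum_i\alpha_i|x^i-x|^2\le\frac{r\delta^2+\delta D^2}{r+\delta}\le\frac{D^2}r\,\delta,$$

where the last step uses $r\le D$. Inserting this into (6) gives (5). □

We can now prove the main result of [3].

**Theorem 5.1** *Under Assumption 2.1, Algorithm 1 either stops at a global minimizer of* (IOC) *or generates an infinite sequence $\{(\bar x_k,\bar y_k,\bar u_k)\}_{k\in\mathbb N}$. In the second case, this sequence has a strongly convergent subsequence, and each of its accumulation points is a global minimizer of* (IOC).

*Proof* By Lemma 5.1, the iterates exist, and $F(\bar x_k,\bar y_k,\bar u_k)$ never exceeds the infimum of (IOC). If the algorithm stops, the last iterate is feasible for (IOC) and hence optimal.

Otherwise, let $\{\bar x_{k_l}\}_{l\in\mathbb N}$ be any convergent subsequence of the parameters, with limit $\bar x\in S$. One exists since $S$ is compact. Because $\bar x_{k_{l-1}}\in X_{k_l}$, Lemma 5.2 gives

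$$\|\bar u_{k_l}-\psi(\bar x_{k_l})\|_{\mathcal U}^2\le c\,|\bar x_{k_l}-\bar x_{k_{l-1}}|\to0.$$

Thus, $(\bar x_{k_l},\bar y_{k_l},\bar u_{k_l})\to(\bar x,T\psi(\bar x),\psi(\bar x))$ strongly. This limit is feasible for (IOC), and it is optimal by the continuity of $F$. Every accumulation point arises from such a subsequence. □

**Remark 5.1** The interior condition in **S1** enters only through the point $z$ in Lemma 5.2. It cannot be weakened to $S\subset\operatorname{conv}X_1$, see [3, Example 6.2].

As (5) is quantitative, it also bounds the number of inaccurate iterates.

**Corollary 5.1** *For each $\varepsilon>0$, at most $(1+2cD/\varepsilon^2)^n$ iterations of Algorithm 1 satisfy $\|\bar u_k-\psi(\bar x_k)\|_{\mathcal U}>\varepsilon$.*

*Proof* If $c=0$, there is no such iteration. Otherwise, let $s:=\varepsilon^2/(2c)$. By (5), the parameters of any two such iterations are more than $2s$ apart. The balls of radius $s$ around them are disjoint and lie in one ball of radius $D+s$. Comparing volumes gives the bound. □

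## 6 Derivation of stationarity conditions

In this section, $\mathcal U=L^2(\Omega)$ for a bounded domain $\Omega\subset\mathbb R^d$, and

$$U_{\rm ad}=\{u\in L^2(\Omega)\mid u_a\le u\le u_b\text{ a.e.}\}\ne\emptyset\tag{7}$$

with measurable $u_a,u_b\colon\Omega\to[-\infty,\infty]$. For $u\in U_{\rm ad}$, each $\lambda\in\mathcal N_{U_{\rm ad}}(u)$ satisfies

$$\lambda\le0\ \text{ a.e. on }\{u<u_b\},\qquad\lambda\ge0\ \text{ a.e. on }\{u>u_a\}.\tag{8}$$

Indeed, $v:=\max\{u_a,\min\{u_b,u+\lambda\}\}$ belongs to $U_{\rm ad}$. The nonnegative function $\lambda(v-u)$ therefore has a nonpositive integral and vanishes a.e., which gives (8).

We recall the stationarity concepts of [3, Definition 5.1]. All derivatives of $F$ are taken at $(\bar x,\bar y,\bar u)$.

**Definition 6.1** A feasible point $(\bar x,\bar y,\bar u)$ of (IOC) is *weakly stationary* if there are $\bar z\in\mathcal N_S(\bar x)$, $\bar p,\bar\mu,\bar\rho\in\mathcal Y$, and $\bar\lambda,\bar w,\bar\eta\in L^2(\Omega)$ such that $(\bar u,\bar\lambda)$ satisfies (8) and

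$$F'_x-P^*C\bar\mu-\sigma Q^*\bar w+\bar z=0,\tag{9a}$$

$$F'_y+C^*C\bar\mu+A^*\bar\rho=0,\qquad A\bar\mu=B\bar w,\tag{9b}$$

$$F'_u+\sigma\bar w-B^*\bar\rho+\bar\eta=0,\tag{9c}$$

$$C^*(C\bar y-P\bar x)+A^*\bar p=0,\qquad\sigma(\bar u-Q\bar x)-B^*\bar p+\bar\lambda=0,\tag{9d}$$

$$\bar\eta=0\ \text{ a.e. on }\{u_a<\bar u<u_b\},\qquad\bar w=0\ \text{ a.e. on }\{\bar\lambda\ne0\}.\tag{9e}$$

It is *Clarke-stationary* if these multipliers can be chosen with $\bar\eta\bar w\ge0$ a.e. on $\Omega$.

Fix a local minimizer $(\bar x,\bar y,\bar u)$ of (IOC) and put

$$a:=F'_x,\qquad g:=T^*F'_y+F'_u,\qquad h:=(0,g/\sigma)\in\mathcal H,\qquad\Lambda(b):=E^*(b-\Pi(b)).$$

Then $E^*h=g$. The map $\Lambda$ is continuous, and (1) says that $\Lambda(b)\in\mathcal N_{U_{\rm ad}}(\pi(b))$ for all $b\in\mathcal H$.

Since $A$ is an isomorphism, any choice of $\bar w$ determines the other multipliers through (9a)–(9d). Using $E^*(m,u)=T^*C^*m+\sigma u$ and $R^*(m,u)=P^*m+\sigma Q^*u$, we find

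$$\bar z=R^*E\bar w-a,\qquad\bar\eta=-g-E^*E\bar w,\qquad\bar\lambda=\Lambda(R\bar x).\tag{10}$$

In particular, $(\bar u,\bar\lambda)$ satisfies (8). We will obtain $\bar w$ as a weak limit of difference quotients of $\pi$.

**Lemma 6.1** *There are $x_k\in S$ and $e_k\in\mathbb R^n$ with $x_k\to\bar x$ and $e_k\to0$ such that*

$$R^*Ew_k-a-e_k\in\mathcal N_S(x_k),\qquad\text{where}\quad w_k:=k^2\bigl(\pi(Rx_k-k^{-2}h)-\pi(Rx_k)\bigr).\tag{11}$$

*Proof* Let $\ell(x):=a\cdot x+\langle h,\Pi(Rx)\rangle=a\cdot x+\langle g,\psi(x)\rangle_{\mathcal U}$. The point $\bar x$ minimizes $x\mapsto F(x,T\psi(x),\psi(x))$ locally on $S$. Since $F$ is differentiable and $\psi$ is Lipschitz continuous,

$$\ell(\bar x)-\ell(x)\le o(|x-\bar x|)\qquad\text{as }S\ni x\to\bar x.\tag{12}$$

To smooth $\ell$, we use Moreau's potential of the projection [10], namely $\theta(b):=\max_{v\in K}\bigl(\langle b,v\rangle-\frac12\|v\|^2\bigr)$. The maximum is attained at $\Pi(b)$, so for all $b,b'\in\mathcal H$,

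$$0\le\theta(b')-\theta(b)-\langle\Pi(b),b'-b\rangle\le\langle\Pi(b')-\Pi(b),b'-b\rangle\le\|b'-b\|^2.$$

Hence, $\theta$ has gradient $\Pi$, and the differentiable function

$$\ell_k(x):=a\cdot x+k^2\bigl(\theta(Rx)-\theta(Rx-k^{-2}h)\bigr)$$

satisfies $0\le\ell-\ell_k\le k^{-2}\|h\|^2$.

Let $x_k$ minimize $\ell_k(x)+k|x-\bar x|^2$ over the compact convex set $S$. The first-order condition for $x_k$ is (11) with $e_k:=2k(x_k-\bar x)$. With $s_k:=|x_k-\bar x|$, comparing $x_k$ with $\bar x$ gives

$$ks_k^2\le\ell(\bar x)-\ell(x_k)+k^{-2}\|h\|^2.$$

As $\ell$ is bounded on $S$, we get $s_k\to0$. Multiplying by $k$ and using (12), we find $(ks_k)^2\le o(1)\,ks_k+k^{-1}\|h\|^2$. Therefore, $|e_k|=2ks_k\to0$. □

It remains to pass to the limit. The pointwise arguments below are adapted from [3, Lemmas 5.6 and 5.7].

**Theorem 6.1** *Let Assumption 2.1 hold with $\mathcal U=L^2(\Omega)$ and $U_{\rm ad}$ as in* (7)*. Then each local minimizer of* (IOC) *is weakly stationary. It is Clarke-stationary if $CA^{-1}B$ is compact, in particular if $B$ or $C$ is compact.*

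*Proof* Take $x_k$ and $w_k$ from Lemma 6.1. Let $(u_k,\lambda_k)$ and $(\tilde u_k,\tilde\lambda_k)$ be the values of $(\pi,\Lambda)$ at $Rx_k$ and at $Rx_k-k^{-2}h$, respectively. Both pairs satisfy (8) and converge to $(\bar u,\bar\lambda)$ in $L^2(\Omega)^2$. Moreover,

$$w_k=k^2(\tilde u_k-u_k),\qquad\eta_k:=k^2(\tilde\lambda_k-\lambda_k)=-g-E^*Ew_k.$$

Since $\Pi$ has Lipschitz modulus $1$, we have $\sqrt\sigma\,\|w_k\|_{\mathcal U}\le\|Ew_k\|\le\|h\|$. We pass to a subsequence along which $w_k\rightharpoonup\bar w$ and both pairs converge a.e. Define the other multipliers by (9a)–(9d). Then (10) gives $\eta_k\rightharpoonup\bar\eta$, and taking the limit in (11), an inclusion in $\mathbb R^n$, gives $\bar z\in\mathcal N_S(\bar x)$.

Next, we verify (9e) by means of (8). At almost every point of $\{u_a<\bar u<u_b\}$, we have $\lambda_k=\tilde\lambda_k=0$, and so $\eta_k=0$, for all large $k$. At almost every point of $\{\bar\lambda\ne0\}$, the controls $u_k$ and $\tilde u_k$ equal the same bound, and so $w_k=0$, for all large $k$. A weak limit of functions $v_k$ in $L^2(\Omega)$ vanishes a.e. on each set $\bigcap_{k\ge j}\{v_k=0\}$, hence on the union of these sets. This proves (9e) and thus weak stationarity.

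Finally, (8) implies $\tilde\lambda_k\ge0\ge\lambda_k$ a.e. on $\{\tilde u_k>u_k\}$, and the reverse inequalities a.e. on $\{\tilde u_k<u_k\}$. Thus, $\eta_kw_k\ge0$ a.e. If $CT$ is compact, then $\eta_k+\sigma w_k=-g-(CT)^*CTw_k$ converges strongly to $\bar\eta+\sigma\bar w$. For each measurable $G\subset\Omega$, it follows that

$$\sigma\int_G\bar w^2\le\liminf_{k\to\infty}\sigma\int_Gw_k^2\le\lim_{k\to\infty}\int_G(\eta_k+\sigma w_k)w_k=\int_G\bar\eta\bar w+\sigma\int_G\bar w^2.$$

Hence, $\bar\eta\bar w\ge0$ a.e. on $\Omega$. □

**Remark 6.1** The only property of $F$ used in this section is its Fréchet differentiability at the local minimizer.

## 7 Conclusions

We have derived the convergence theorem and the stationarity theorem of [3] from the basic properties of a Hilbert space projection. Convergence reduces to the estimate (5), and stationarity reduces to a first-order condition on the parameter polytope. Both arguments use the quadratic form of the lower level objective and the finite dimension of the parameter. The bound in Corollary 5.1 uses only the feasibility of the iterates, and we do not claim that it is sharp.

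## References

1. Brezis, H.: Functional Analysis, Sobolev Spaces and Partial Differential Equations. Springer, New York (2011)
2. Dempe, S., Franke, S.: On the solution of convex bilevel optimization problems. Comput. Optim. Appl. **63**(3), 685–703 (2016)
3. Dempe, S., Harder, F., Mehlitz, P., Wachsmuth, G.: Solving inverse optimal control problems via value functions to global optimality. J. Glob. Optim. **74**, 297–325 (2019)
4. Dempe, S., Harder, F., Mehlitz, P., Wachsmuth, G.: Analysis and solution methods for bilevel optimal control problems. In: Non-Smooth and Complementarity-Based Distributed Parameter Systems. Birkhäuser, Cham (2022)
5. Domke, J.: Implicit differentiation by perturbation. In: Advances in Neural Information Processing Systems 23 (2010)
6. Friedemann, M., Harder, F., Wachsmuth, G.: Finding global solutions of some inverse optimal control problems using penalization and semismooth Newton methods. J. Glob. Optim. **86**, 1025–1061 (2023)
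7. Harder, F., Wachsmuth, G.: M-stationarity for a class of MPCCs in Lebesgue spaces. arXiv:2110.11693 (2021)
8. Mefo Kue, F., Mehlitz, P., Raasch, T.: A penalty-type method for relaxed inverse optimal control problems. arXiv:2608.12769 (2026)
9. Mehlitz, P., Wachsmuth, G.: Bilevel optimal control: existence results and stationarity conditions. arXiv:1906.08026 (2019)
10. Moreau, J.J.: Proximité et dualité dans un espace hilbertien. Bull. Soc. Math. Fr. **93**, 273–299 (1965)
11. Outrata, J.V.: On the numerical solution of a class of Stackelberg problems. Z. Oper. Res. **34**(4), 255–277 (1990)
12. Paulus, A., Martius, G., Musil, V.: LPGD: a general framework for backpropagation through embedded optimization layers. arXiv:2407.05920 (2024)
13. Rajan, V.T.: Optimality of the Delaunay triangulation in $\mathbb R^d$. Discrete Comput. Geom. **12**, 189–202 (1994)
14. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
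15. Vlastelica, M., Paulus, A., Musil, V., Martius, G., Rolínek, M.: Differentiation of blackbox combinatorial solvers. arXiv:1912.02175 (2019)
16. Waldron, S.: The error in linear interpolation at the vertices of a simplex. SIAM J. Numer. Anal. **35**(3), 1191–1200 (1998)
17. Yu, J., Wang, L.S.: Inverse optimal control with convex features and box constraints. arXiv:2610.00033 (2026)
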